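# How rarely do Interpolating Polynomials escape overfitting?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A polynomial that passes exactly through $n$ noisy observations need not have a large variance. For the best choice of points, the integrated variance $V$ of the Lagrange interpolant tends to the variance of the noise ([ESVV94]; see [GBY26] for the next term). Segert [Seg24] showed that random points behave very differently. If they are drawn independently from a fixed, sufficiently regular distribution other than the arcsine law, then the expected variance grows at least exponentially. His argument gives nothing for the arcsine law, and he suggests that it is the most favourable one. Can a well-chosen distribution, or a lucky sample, avoid the blow-up?

We answer this with a sharp constant. Suppose that $t\to\infty$, however slowly, and that $t=o(\sqrt n)$. We prove that **for independent points from any distribution on the interval, the probability that $V\le e^t$ is at most $\exp(-(2\pi^4-o(1))\,n/t^2)$**. The distribution may be singular and may depend on $n$ and $t$. We also prove that **the arcsine law attains this exponent**. So no distribution is exceptional, and throughout this range of $t$ the arcsine law is optimal to leading order.

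Two consequences follow. For a fixed distribution, we recover Segert's exponential growth almost surely and with no regularity assumption, and we bound the probability that it fails. We also drop independence. If the joint law of the points is within relative entropy $B$ of an iid law, where $B\to\infty$ and $B=o(n)$, then **the smallest possible value of $\mathbb E\log^+V$ is $(1+o(1))\,\pi^2\sqrt{2n/B}$**.

The closest earlier work, besides [Seg24], is by Tucci and Whiting [TW14]. For uniform points on the unit circle, they bound the least singular value of the square Vandermonde matrix by $ne^{-C\sqrt n}$ with high probability. The link between the node polynomial and the conjugate function of a Brownian bridge, which we use, appears there. For deterministic points, bounds on Lebesgue constants through logarithmic potentials are given in [ZX24]. Neither paper estimates the probability of a small variance on the exponential scale. Our division into blocks follows the usual approach to small deviations of random walks [Mog74]. The difficulties here are that the relevant process is a nonlocal transform of a random walk, and that the sampling distribution is arbitrary.

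## 2 Analysis of arcsine points

We observe $f(x_j)+\epsilon_j$ at points $x_1,\dots,x_n\in[-1,1]$, with $\epsilon_j$ iid $N(0,1)$. The Lagrange interpolant is $\hat f=\sum_j(f(x_j)+\epsilon_j)L_j$, where $L_j$ has degree $n-1$ and $L_j(x_k)=\delta_{jk}$.

**Definition 2.0.1.** *The **variance** of the interpolant is*
$$V=\frac12\int_{-1}^1 \mathrm{Var}_\epsilon \hat f(x)\,dx=\frac12\int_{-1}^1\sum_jL_j(x)^2\,dx,$$
*with $V=\infty$ if two points coincide.*

After rescaling to $[0,1]$, this is the quantity in [Seg24]. We write $\mathbb P_\mu$ for the law of $n$ iid points from $\mu$, and $\nu$ for the arcsine law $dx/(\pi\sqrt{1-x^2})$.

We study the distribution of $V$ because its mean is infinite for every $\mu$ and every $n\ge2$. Indeed, $L_1(x_1)-L_1(x_2)=1$ gives $V\ge c_n|x_1-x_2|^{-2}$, while $\mathbb P_\mu(|x_1-x_2|\le 2/k)\ge1/k$ for every integer $k\geq1$. A version of this for the circle is in [TW14].

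In Sections 2 and 3, **all limits are taken as $t\to\infty$ and $n/t^2\to\infty$**, with no other relation between $n$ and $t$. The letter $C$ denotes absolute constants.

**Theorem 2.1.** *As $t\to\infty$ and $n/t^2\to\infty$,*
$$\mathbb P_\nu(V\le e^t)\ \ge\ \exp\left(-(2\pi^4+o(1))\frac n{t^2}\right).$$

We first set up the notation for both main proofs. Substitute $x=\cos\theta$ and $\theta=\pi s/n$, so that $\nu$ becomes uniform on $s\in[0,n]$. Let $\theta_j$ and $s_j$ correspond to $x_j$, and put
$$\omega(x)=\prod_j2(x-x_j),\qquad F(s)=\omega(\cos(\pi s/n)),\qquad W(s)=\log|F(s+i)|-\pi .$$
The zeros of $F$ are the points $\pm s_j+2n\mathbb Z$. Let $M(s)=\#\{j:s_j\le s\}-s$ on $[0,n]$, extended to be odd and $2n$-periodic. Norms $\|\cdot\|_p$ refer to normalized Lebesgue measure on $[0,n]$, and $\operatorname{osc}$ means supremum minus infimum.

Let $\mathcal H$ be the conjugate function operator for period $2n$, which sends $\sin(\pi ks/n)$ to $-\cos(\pi ks/n)$. Let $\mathcal S$ be convolution with the Cauchy density $1/(\pi(1+u^2))$, which multiplies the $k$-th mode by $e^{-\pi k/n}$. Put $\mathcal T=\pi\mathcal H\mathcal S$. These operators act on functions on $[0,n]$ through their odd periodic extensions. Then $\|\mathcal Tg\|_2\le\pi\|g\|_2$, and for bounded $g$,
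$$\mathcal Tg(s)=\int_0^\infty\frac{u}{1+u^2}\big(g(s-u)-g(s+u)\big)\,du. \tag{1}$$

Write $T_k$ for the Chebyshev polynomials. Expanding the logarithm of each factor of $F$ gives, for $y>0$,
$$\log|F(s+iy)|-\pi y=-\sum_{k\ge1}\frac2k e^{-\pi ky/n}\cos\frac{\pi ks}{n}\sum_jT_k(x_j). \tag{2}$$
The $k$-th sine coefficient of $M$ is $\frac2{\pi k}\sum_jT_k(x_j)$. Hence $W=\mathcal TM$.

Let $\beta$ be a standard Brownian motion and $\beta^\circ(s)=\beta(s)-\frac sn\beta(n)$ its bridge. We use four standard facts. In the last two, $Z$ is a centered Gaussian vector and $\mathcal K$ is a closed symmetric convex set.

- **(G1)** We have $\beta^\circ(s)=\sum_k\frac{\sqrt{2n}}{\pi k}g_k\sin(\pi ks/n)$ with $g_k$ iid $N(0,1)$. The same series with cosines has the law of $\beta$ minus its average over $[0,n]$. Hence so does $\mathcal H\beta^\circ$.
- **(G2)** $\log\mathbb P(\operatorname{osc}_{[0,R]}\beta\le r)\sim-\pi^2R/(2r^2)$ as $R/r^2\to\infty$ [Fel51].
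- **(G3)** $\mathbb P(Z+v\in\mathcal K)\le\mathbb P(Z\in\mathcal K)$ for every fixed $v$ [And55].
- **(G4)** $\mathbb P(Z\in\mathcal K,\ |\phi(Z)|\le r)\ge\mathbb P(Z\in\mathcal K)\,\mathbb P(|\phi(Z)|\le r)$ for linear $\phi$. This is the Khatri–Šidák inequality, a special case of [Roy14].

For a small fixed $\delta>0$, divide $[0,n]$ into $d=\lceil n/(\delta t^2)\rceil$ **cells** $I_1,\dots,I_d$ of equal length $\ell=n/d$. Thus $\ell\le\delta t^2$, $\ell\sim\delta t^2$ and $d\to\infty$. Let $N_c$ be the number of points in $I_c$. Terms $o(\cdot)$ are taken with $\delta$ fixed.

**Lemma 2.1.** *Let $X_1,\dots,X_k$ be independent and symmetric, with variances at most $\sigma^2$, and let $r$ be a positive integer. With probability at least $(3/8)^{\lceil k/r\rceil}$, all partial sums are at most $4\sigma\sqrt r$ in absolute value.*

*Proof.* Split the variables into consecutive groups of at most $r$. By Kolmogorov's inequality, the partial sums within a group are bounded by $2\sigma\sqrt r$ with probability at least $3/4$. By symmetry, with conditional probability at least $3/8$ this holds and the group total has sign weakly opposite to the sum of the earlier groups. If this happens for every group, the running sum is at most $2\sigma\sqrt r$ in absolute value at the end of each group. □

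*Proof (of Theorem 2.1).* We choose the counts to imitate a Brownian bridge with a flat conjugate function. We then control the positions within the cells, and finally bound $V$.

**Step 1: the counts.** Let $G$ be the piecewise linear function that agrees with $\beta^\circ$ at the cell endpoints. Then $\beta^\circ-G$ is independent of $G$, and $\mathcal S$ does not increase oscillation. By (G3), (G1) and (G2),
$$\mathbb P(\operatorname{osc}\mathcal TG\le t/2)\ge\mathbb P\Big(\operatorname{osc}_{[0,n]}\beta\le \frac t{2\pi}\Big)=e^{-(2\pi^4+o(1))n/t^2}.$$
Each increment of $G$ over a cell has variance at most $\ell$. By (G4), we can also require all these increments to be at most $\ell^{3/5}$ in absolute value, at the cost of a factor $e^{-o(d)}$. Call the resulting event $\mathcal G$.

We round $G$ by the device used in sigma-delta quantization [DD03]. Set $Z_0=0$ and $Z_d=n$, and define integers $Z_1,\dots,Z_{d-1}$ by
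$$\sum_{k\le c}Z_k=\Big\lfloor\sum_{k\le c}\big(G(k\ell)+k\ell\big)\Big\rfloor\qquad(1\le c<d).$$
The errors $e_c=Z_c-c\ell-G(c\ell)$, and their partial sums, are at most $1$ in absolute value. Each fibre of the rounding map has volume one in $\mathbb R^{d-1}$.

Let $\varphi_a$ be the $N(0,a)$ density and $p_a$ the Poisson mass function with mean $a$. The density of $(G(c\ell))_{0<c<d}$, and the probability that $N_c=Z_c-Z_{c-1}$ for all $c$, are respectively
$$\frac{\prod_c\varphi_\ell\big(G(c\ell)-G((c-1)\ell)\big)}{\varphi_n(0)}\qquad\text{and}\qquad\frac{\prod_cp_\ell(Z_c-Z_{c-1})}{p_n(n)}.$$
On $\mathcal G$, Stirling's formula shows that the ratios of corresponding factors tend to $1$ uniformly. The count vectors obtained by rounding an element of $\mathcal G$ therefore have total probability at least $e^{-(2\pi^4+o(1))n/t^2}$.

Condition on one of these vectors, and fix a $G\in\mathcal G$ that produces it. Then $N_c\le2\ell$ for all $c$, and
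$$M=G+e+D.$$
Here $e$ is the piecewise linear interpolant of the $e_c$. On each cell, $D$ is the centered counting function of $N_c$ independent uniform points, so it vanishes at the cell endpoints.

**Step 2: the positions.** Put $b=\delta^{-1/4}\sqrt\ell\le\delta^{1/4}t$. Call a cell *regular* if both of the following hold:

- its points are at distance at least $\ell^{-2}$ from each other and from its endpoints;
- on each dyadic subinterval of length $2^{-k}\ell\ge1$, the increment of $D$ is at most $2^{-k/4}b$ in absolute value.

The first condition fails with probability at most $C/\ell$. By Bernstein's tail inequality, the second fails with probability at most $\sum_k2^{k+1}\exp(-\frac15(2^k/\delta)^{1/4})$. So for small $\delta$, each cell is regular with probability at least $1-\delta^2$, independently of the others. Condition on all cells being regular.

Any subinterval of a cell is a union of at most two dyadic intervals of each admissible length, together with two end pieces. Each end piece lies in an admissible dyadic interval of length less than $2$. Since $b\ell^{-1/4}\ge1$, it follows that
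$$|D(s)-D(s')|\le Cb\Big(\frac{1+|s-s'|}{\ell}\Big)^{1/4},\qquad |D|\le Cb. \tag{3}$$
As $D$ vanishes at the cell endpoints, (3) holds on the whole line.

Reflecting a cell preserves regularity and changes the sign of $\int_{I_c}D$. These integrals are therefore independent, symmetric and bounded by $Cb\ell$. Lemma 2.1 with $r=\lceil\delta^{-2}\rceil$ shows that, with probability at least $(3/8)^{\delta^2d+1}$,
$$\Big|\int_0^sD\Big|\le Cb\ell/\delta\qquad\text{for all }s. \tag{4}$$
The total cost of this step is a factor of at least $\exp(-(C\delta+o(1))n/t^2)$.

The function $e$ also satisfies (3) and (4). Apply (1) to $g=e+D$, splitting the integral at $u=\ell$ and $u=\ell/\delta$. The first part is at most $Cb$ by the first bound in (3). The second is at most $Cb\log(1/\delta)$ by the second bound. The third is at most $Cb$ by (4) and integration by parts. Hence
$$\operatorname{osc}W\le \frac t2+C\delta^{1/4}\log(1/\delta)\,t. \tag{5}$$

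**Step 3: the variance.** For $\theta\in[0,\pi]$ we have $\sin\theta_j/|\cos\theta-\cos\theta_j|\le\pi/|\theta-\theta_j|$. Therefore
$$|L_j(\cos\theta)|\le\frac{\pi|F(s)|}{|F'(s_j)|\,|s-s_j|}.$$
Bernstein's inequality for trigonometric polynomials gives $|F(s)|\le\min(1,\pi|s-s_j|)\max_{\mathbb R}|F|$. Since $|dx|\le\pi\,ds/n$, squaring, integrating and summing yields
$$V\le C\,\frac{\max_{\mathbb R}|F|^2}{\min_j|F'(s_j)|^2}.$$

The product formula for $F$ gives $|F(s+i)|^2=F(s)^2\prod_z(1+(s-z)^{-2})$, where $z$ runs over the zeros. Consequently $\log\max_{\mathbb R}|F|\le\max W+\pi$, and
$$\log|F'(s_j)|=W(s_j)+\pi-\frac12\sum_{z\ne s_j}\log\big(1+(s_j-z)^{-2}\big).$$
The zeros are $\ell^{-2}$-separated. By (3), each unit interval contains at most $C\sqrt t$ of them. So the last sum is $O(\sqrt t\log t)=o(t)$.

Together with (5), this gives $\log V\le(1+C\delta^{1/4}\log(1/\delta))t$ on an event of probability at least $\exp(-(2\pi^4+C\delta+o(1))n/t^2)$. Rescale $t$ and let $\delta\to0$. □

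## 3 Other distributions

We now show that no sampling distribution improves on this exponent.

**Theorem 3.1.** *As $t\to\infty$ and $n/t^2\to\infty$,*
$$\sup_\mu\ \mathbb P_\mu(V\le e^t)=\exp\left(-(2\pi^4+o(1))\frac n{t^2}\right),$$
*where the supremum is over all probability measures on $[-1,1]$. The same formula holds for $\mathbb P_\nu(V\le e^t)$.*

By Theorem 2.1, only the upper bound remains. We begin with two deterministic lemmas. The first loses no power of $n$, which is what allows $t$ to grow arbitrarily slowly.

**Lemma 3.1.** *Let $n\ge2$, $t\ge0$ and $V\le e^t$. There is an even $2n$-periodic function $a\ge0$ with $\|a\|_4\le C$ such that, for all real $s,s'$,*
$$|W(s)-W(s')|\le\frac t2+\log(1+|s-s'|)+a(s)+a(s').$$

*Proof.* By evenness and periodicity we may take $s,s'\in[0,n]$. Put $\zeta=\pi(s+i)/n$ and $z=\cos\zeta$, and define $z'$ from $s'$ in the same way. Expanding $T_{n-1}/\omega$ in partial fractions gives
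$$\frac{\omega(z)T_{n-1}(z')}{\omega(z')}=\sum_jT_{n-1}(x_j)L_j(z)\frac{z-x_j}{z'-x_j}=T_{n-1}(z)+(z-z')\sum_j\frac{T_{n-1}(x_j)L_j(z)}{z'-x_j}.$$
We have $|T_{n-1}(z')|\ge\sinh(\pi/2)$, $|T_{n-1}(z)|\le\cosh\pi$ and $|z-z'|\le C|s-s'|/n$. By Cauchy–Schwarz,
$$e^{W(s)-W(s')}\le C\Big(1+|s-s'|\sqrt{K_1(s)K_2(s')}\Big),$$
where
$$K_1(s)=\sum_j|L_j(z)|^2,\qquad K_2(s)=\frac1{n^2}\sum_j\frac1{|z-x_j|^{2}}.$$
So the inequality holds with $a=C+\frac12\log^+(e^{-t}K_1)+\frac12\log^+K_2$.

To bound $a$, note that $L_j(\cos\theta)\sin\theta$ is a trigonometric polynomial of degree at most $n$. By Parseval's identity, shifting $\theta$ by $i\pi/n$ multiplies its mean square by at most $e^{2\pi}$. Hence $\|K_1\sin^2\zeta\|_1\le CV$. Next,
$$\frac{\sin\zeta}{x_j-\cos\zeta}=\frac12\Big(\cot\frac{\zeta-\theta_j}2+\cot\frac{\zeta+\theta_j}2\Big),$$
and each cotangent has mean square at most $Cn$. Hence $\|K_2\sin^2\zeta\|_1\le C$.

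Finally, $|\sin\zeta|\ge\sin(\pi s/n)$, the function $\log\sin(\pi s/n)$ has bounded $L^4$ norm, and $(\log^+u)^4\le Cu$. These give $\|a\|_4\le C$. □

**Lemma 3.2.** *Fix $0<\delta<1$, and let $t$ and $n/t^2$ be sufficiently large. If $V\le e^t$, then*
$$\sum_c|N_c-\ell|\le Cd\,t^{5/4}\qquad\text{and}\qquad\sum_{c:\,N_c>2\ell}N_c^2\le d\ell .$$

*Proof.* Put $h=t^{5/4}$, $u=\ell+3h$ and $\Delta(s)=\mathcal SM(s+u)-\mathcal SM(s)$. Then $\Delta$ has mean zero over a period, and $\pi\mathcal H\Delta=W(\cdot+u)-W$. By Lemma 3.1 and M. Riesz's theorem that $\mathcal H$ is bounded on $L^4$, the mean of $\Delta^4$ over a period is at most $Ct^4$.

The number $\Delta(s)+u$ is the mass given to $[s,s+u]$ by the zero-counting measure of $F$ convolved with the Cauchy density. If $(c-1)\ell-2h\le s\le(c-1)\ell-h$, this interval contains $I_c$ with a margin of at least $h$ on each side. Hence $\Delta(s)+u\ge(1-1/h)N_c$, and so
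$$(N_c-\ell)_+\le Ch+2|\Delta(s)|.$$
These ranges of $s$ have length $h$ and are disjoint for different $c$. Averaging fourth powers over them gives
$$\sum_c(N_c-\ell)_+^4\le Cdh^4+Cnt^4/h\le Cd\,t^5.$$

The first claim follows from Hölder's inequality, because $\sum_c(N_c-\ell)=0$. The second sum is at most $4\ell^{-2}\sum_c(N_c-\ell)_+^4\le Cd\,t^5/\ell^2=o(d\ell)$. □

*Proof (of Theorem 3.1).* Fix a large $R$ and a small $\delta$. All estimates below are uniform in $\mu$, which we regard as a measure in the variable $s$. Put $m_c=n\mu(I_c)$.

**Step 1: most cells have the right mass.** Suppose that $\sum_c|m_c-\ell|>nt^{-1/2}$. By Lemma 3.2, the event $V\le e^t$ then forces $\sum_c|N_c-m_c|\ge nt^{-1/2}/2$. So some union of cells contains at least $nt^{-1/2}/4$ more points than expected. By Hoeffding's inequality and a union bound, this has probability at most $2^de^{-n/(8t)}\le e^{-d}$.

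We may therefore assume that $\sum_c|m_c-\ell|\le nt^{-1/2}$. Then all but $o(d)$ cells satisfy $|m_c/\ell-1|\le t^{-1/4}$.

**Step 2: a convex condition on the counts.** Mark off $\lfloor n/(Rt^2)\rfloor$ consecutive **blocks** of length $Rt^2$ in $[0,n]$. Let $\rho(g)$ be the $\|\cdot\|_2$-distance from $g$ to the set of functions whose oscillation on every block is at most $t/2$. The functional $\rho$ is convex, even, $1$-Lipschitz and unchanged by adding constants.

Suppose that $V\le e^t$. For $s$ in a block, consider the closed interval with centre $W(s)$ and radius $\frac t4+\frac12\log(1+Rt^2)+a(s)$. By Lemma 3.1 these intervals meet pairwise, so they have a common point. Truncating $W$ to within $t/4$ of that point, on each block, shows that
$$\rho(W)\le C+\log(1+Rt^2)\le\sqrt\ell. \tag{6}$$

Let $\Phi_c$ be the distribution function of $\mu$ conditioned on $I_c$. If $m_c=0$, use the uniform law on $I_c$. For $v\in\mathbb R^d$ define
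$$\mathcal Lv(s)=\sum_cv_c\Big(\Phi_c(s)-\frac sn\Big),\qquad\psi(v)=\rho(\mathcal T\mathcal Lv).$$
Then $\psi$ is convex and even. On each cell, $\sum_cv_c\Phi_c$ lies between two consecutive partial sums of $v$. Therefore
$$|\psi(v+v')-\psi(v)|\le2\pi\max_c|v'_1+\dots+v'_c|. \tag{7}$$

Given the count vector $N$, the functions $M-\mathcal LN$ on the different cells are independent centered empirical processes. Put $Y_c=\sup_{I_c}|M-\mathcal LN|^2/N_c$, with $Y_c=0$ for an empty cell. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that $\mathbb P(Y_c>y\mid N)\le2e^{-2y}$. Hence $\mathbb E[e^{Y_c}\mid N]\le3$, and $\sum_cY_c\le3d$ outside an event of probability $e^{-d}$.

Also $|M-\mathcal LN|\le N_c$ on $I_c$. If $\sum_cY_c\le3d$ and $V\le e^t$, Lemma 3.2 therefore gives
$$\|M-\mathcal LN\|_2^2\le\frac1d\Big(2\ell\sum_cY_c+\sum_{N_c>2\ell}N_c^2\Big)\le7\ell .$$
Combining this with (6) and $W=\mathcal TM$,
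$$\mathbb P_\mu(V\le e^t)\le\mathbb P\big(\psi(N)\le C\sqrt\ell\big)+e^{-d}. \tag{8}$$

**Step 3: comparison with centered Gaussian counts.** Let $\xi\in\mathbb R^d$ have iid $N(0,\ell)$ coordinates. We claim that, for a larger absolute constant $C'$,
$$\mathbb P\big(\psi(N)\le C\sqrt\ell\big)\le e^{o(d)}\,\mathbb P\big(\psi(\xi)\le C'\sqrt\ell\big). \tag{9}$$

First replace the sample size by an independent Poisson variable with mean $n$, using the same infinite sequence of points. With probability at least $1/(C\sqrt d)$, the new size lies in $[n,n+\sqrt\ell]$. In that case $\psi$ changes by at most $2\pi\sqrt\ell$, by (7). The new counts are independent Poisson variables with means $m_c$.

Next add to each count an independent uniform variable on $[-\frac12,\frac12]$. By Lemma 2.1 with $r=\lceil\ell\rceil$, the partial sums of these variables stay within $C\sqrt\ell$ with probability $e^{-o(d)}$. By (7) again, it suffices to bound $\mathbb P(\psi(X)\le r_0)$, where $X$ is the vector of smoothed Poisson counts and $r_0=C\sqrt\ell$.

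The law of $X_c$ is at most $N(m_c,\ell)+\sigma_c$, where $\sigma_c$ is the positive part of the difference between the two laws. Let $\eta_c\le1$ be the mass of $\sigma_c$. By the local limit theorem and Scheffé's lemma, $\eta_c\to0$ uniformly over the cells with $|m_c/\ell-1|\le t^{-1/4}$. Step 1 then gives $\sum_c\eta_c=o(d)$.

Expand the product of these upper bounds according to the set $S$ of coordinates that use $\sigma_c$. Let $\xi^S$ be $\xi$ with the coordinates in $S$ set to zero. In the term indexed by $S$, fixing those coordinates leaves a translate of $\xi^S$. So (G3) gives
$$\mathbb P(\psi(X)\le r_0)\le\sum_S\Big(\prod_{c\in S}\eta_c\Big)\,\mathbb P(\psi(\xi^S)\le r_0).$$
Apply Lemma 2.1 with $r=1$ to the missing coordinates, and use (7):
$$\mathbb P(\psi(\xi^S)\le r_0)\le(8/3)^{|S|}\,\mathbb P\big(\psi(\xi)\le r_0+8\pi\sqrt\ell\big).$$
Summing over $S$ produces the factor $\prod_c(1+\frac83\eta_c)=e^{o(d)}$. This proves (9).

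**Step 4: the Gaussian probability.** Realize $\xi_c$ as the increment of $\beta$ over $I_c$. On that cell,
$$|\mathcal L\xi-\beta^\circ|\le2\sup_{s\in I_c}|\beta(s)-\beta((c-1)\ell)|.$$
The squares of these suprema, divided by $\ell$, are iid with a fixed law that has an exponential moment. Hence $\|\mathcal L\xi-\beta^\circ\|_2\le C\sqrt\ell$ outside an event of probability $e^{-d}$.

By (G1),
$$n\|\beta^\circ-\mathcal S\beta^\circ\|_2^2=\sum_kw_kg_k^2,\qquad w_k=\Big(\frac n{\pi k}\Big)^2(1-e^{-\pi k/n})^2 .$$
Here $w_k\le1$ and $\sum_kw_k\le Cn$. Chernoff's bound gives $\|\beta^\circ-\mathcal S\beta^\circ\|_2\le C$ outside an event of probability $e^{-n}\le e^{-d}$. Using (G1) once more,
$$\mathbb P\big(\psi(\xi)\le C'\sqrt\ell\big)\le\mathbb P\big(\rho(\pi\beta)^2\le C\delta t^2\big)+2e^{-d}. \tag{10}$$

The conjugation has now disappeared, and the blocks contribute independently. By Brownian scaling, $\rho(\pi\beta)^2$ is $Rt^4/n$ times a sum of $\lfloor n/(Rt^2)\rfloor$ independent copies of
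$$U=\frac1R\inf_{v\in\mathbb R}\int_0^R\big(|\pi\beta(s)-v|-\tfrac14\big)_+^2\,ds.$$
Combine (8), (9) and (10) with Chernoff's bound. For every $\lambda>0$,
$$\limsup\frac{t^2}n\log\sup_\mu\mathbb P_\mu(V\le e^t)\le\max\Big\{-\frac1\delta,\ \frac{C\delta\lambda+\log\mathbb Ee^{-\lambda U}}R\Big\}.$$
Let $\delta\to0$ and then $\lambda\to\infty$. The right side tends to
$$\frac1R\log\mathbb P(U=0)=\frac1R\log\mathbb P\Big(\operatorname{osc}_{[0,R]}\beta\le\frac1{2\pi}\Big).$$
By (G2), this tends to $-2\pi^4$ as $R\to\infty$. □

## 4 Fixed distributions and dependent points

We now return to a fixed $\mu$, as in [Seg24]. Put
$$\gamma_\mu=\sum_{k\ge1}\frac2k\Big(\int T_k\,d\mu\Big)^2\in[0,\infty].$$
By the Chebyshev expansion of the logarithmic kernel, this is the exponent in Theorem 3.1 of that paper. It vanishes only for $\mu=\nu$. We write $\mathrm{KL}$ for relative entropy.

Part (a) below is a routine potential-theoretic bound (compare [ZX24]). We include it to show that Lemma 3.1 also yields Segert's theorem.

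**Theorem 4.1.** *Let $\mu\ne\nu$ be any probability measure on $[-1,1]$.*

*(a) For an iid sequence of points from $\mu$, almost surely $\liminf\frac1n\log V\ge2\gamma_\mu>0$.*

*(b) If $A_n\to\infty$ and $\log A_n=o(n)$, then*
$$\limsup\frac1n\log\mathbb P_\mu(V\le A_n)\le-\mathrm{KL}(\nu\,\|\,\mu).$$
*Let $w$ be the density, with respect to $\nu$, of the absolutely continuous part of $\mu$. If $\int w^{-p}d\nu<\infty$ for some $p>0$, then the limit exists and equality holds.*

For uniform points, (b) gives $\mathbb P_\mu(V\le A_n)=(\pi/4)^{n+o(n)}$.

*Proof.* Fix $0<q<1$. The functional $E_q(\sigma)=\sum_k\frac2kq^k(\int T_k\,d\sigma)^2$ is weakly continuous on probability measures and vanishes only at $\nu$. Let $\hat\mu_n$ be the empirical measure of the points.

Choose $y$ with $e^{-\pi y/n}=q$. For large $n$, the function in (2) is an average of $W$ against a periodic Poisson kernel bounded in terms of $q$. By Lemma 3.1, its oscillation is at most $\frac12\log^+V+\log(1+n)+O_q(1)$. Its mean against $\nu$ is $0$, and its mean against $\hat\mu_n$ is $-nE_q(\hat\mu_n)$. Therefore
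$$\log^+V\ge2nE_q(\hat\mu_n)-2\log(1+n)-O_q(1).$$
Part (a) follows from the law of large numbers on letting $q\to1$.

In (b), the event $V\le A_n$ forces $E_{1/2}(\hat\mu_n)\le\varepsilon$ for any fixed $\varepsilon>0$ and large $n$. By Sanov's theorem [DZ98], the upper limit is at most $-\inf\{\mathrm{KL}(\sigma\|\mu):E_{1/2}(\sigma)\le\varepsilon\}$. As $\varepsilon\to0$, this tends to $-\mathrm{KL}(\nu\|\mu)$ by compactness and lower semicontinuity.

For the converse, we have $\mathbb P_\mu(V\le A_n)\ge\mathbb E_\nu\big[1_{\{V\le A_n\}}\prod_jw(x_j)\big]$. Theorem 2.1 with $t=\min(\log A_n,n^{1/3})$ gives $\mathbb P_\nu(V\le A_n)=e^{-o(n)}$. Under the moment condition, Chernoff's bound shows that the event $\sum_j\log w(x_j)\le n(\int\log w\,d\nu-\varepsilon)$ has exponentially small $\mathbb P_\nu$-probability. Removing this event and using $\int\log w\,d\nu=-\mathrm{KL}(\nu\|\mu)$ gives the lower bound. □

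Because Theorem 3.1 is uniform in $\mu$, it also applies to dependent points. For a joint law $Q$ on $[-1,1]^n$, define $\operatorname{dep}(Q)=\inf_\mu\mathrm{KL}(Q\,\|\,\mu^{\otimes n})$. For exchangeable points this is their total correlation.

**Theorem 4.2.** *If $B=B_n\to\infty$ and $B=o(n)$, then*
$$\inf_{\operatorname{dep}(Q)\le B}\mathbb E_Q\log^+V=(1+o(1))\,\pi^2\sqrt{\frac{2n}B}.$$

*Proof.* Put $t_*=\pi^2\sqrt{2n/B}$ and $Y=(\log^+V)/t_*$. For each fixed $y>0$, Theorem 3.1 gives
$$\sup_\mu\mathbb P_\mu(Y\le y)=e^{-(1+o(1))B/y^2}.$$
Split $[0,3/2]$ into intervals of length at most $\varepsilon$, and use $3-2y\le y^{-2}$. This gives $\mathbb E_\mu e^{B(3-2Y)}\le e^{(2\varepsilon+o(1))B}$, uniformly in $\mu$. The variational inequality for relative entropy states that
$$B\,\mathbb E_Q(3-2Y)\le\mathrm{KL}(Q\,\|\,\mu^{\otimes n})+\log\mathbb E_\mu e^{B(3-2Y)}.$$
Take the infimum over $\mu$ and let $\varepsilon\to0$. We obtain $\mathbb E_QY\ge1-o(1)$.

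Conversely, let $Q$ be $\mathbb P_\nu$ conditioned on $Y\le1+\varepsilon$. Then $\mathbb E_QY\le1+\varepsilon$. By Theorem 2.1, $\operatorname{dep}(Q)\le-\log\mathbb P_\nu(Y\le1+\varepsilon)\le B$ for large $n$. □

We have not determined the exact exponent for a fixed $t$, and Theorem 3.1 does not cover $t$ of order $\sqrt n$ or larger. Within its range, it has two further consequences:

- Resampling helps very slowly. Draw $K$ independent sets of $n$ iid points, with $K\to\infty$ and $\log K=o(n)$, and keep the best. With probability tending to one, it has $\log V\ge(1-o(1))\pi^2\sqrt{2n/\log K}$ for any sampling distribution, with equality for the arcsine law.
- A bounded variance requires dependence proportional to $n$. For every sufficiently large constant $A$ and all large $n$, a random design with $V\le A$ almost surely has $\operatorname{dep}(Q)\ge(2\pi^4-\varepsilon_A)\,n/\log^2A$, where $\varepsilon_A\to0$ as $A\to\infty$.

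## References

[And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[DD03] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158, 2003.

[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. 2nd edition, 1998.

[ESVV94] P. Erdős, J. Szabados, A. K. Varma and P. Vértesi. On an interpolation theoretical extremal problem. *Studia Sci. Math. Hungar.* 29, 1994.

[Fel51] W. Feller. The asymptotic distribution of the range of sums of independent random variables. *Ann. Math. Statist.* 22, 1951.

[GBY26] K. Gill, B. Bu and H. Yi. Sharp asymptotics for an extremal problem of Erdős on Lagrange interpolation. arXiv:2612.04889, 2026.

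[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

[Mog74] A. A. Mogul'skii. Small deviations in a space of trajectories. *Theory Probab. Appl.* 19, 1974.

[Roy14] T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

[Seg24] S. Segert. How badly do Interpolating Polynomials overfit? 2024.

[TW14] G. H. Tucci and P. A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. *J. Theoret. Probab.* 27, 2014. arXiv:1202.3184.

[ZX24] K. Zhao and S. Xiang. Polynomial and rational interpolation: potential, barycentric weights, and Lebesgue constants. arXiv:2401.12664, 2024.
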